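\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thmtools,thm-restate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\CC}{\ensuremath{\mathsf{CLIQUE}}\xspace}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\NCC}{\ensuremath{\mathsf{NCC}}\xspace}
\newcommand{\KT}{\ensuremath{\mathsf{KT}_1}\xspace}
\newcommand{\GC}{\ensuremath{\mathsf{GlobalCongestion}}\xspace}
\newcommand{\congestion}{\ensuremath{\mathsf{congestion}}\xspace}
\newcommand{\dilation}{\ensuremath{\mathsf{dilation}}\xspace}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
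\newtheorem{definition}[theorem]{Definition}

\title{Subquadratic Aggregation and Sub-Constant Amortized MIS\\ in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Maus and Polosukhin proposed amortized round complexity as a measure for the \CC model, and solved $t$ instances of maximal independent set (MIS) in $O(t+\log\log\Delta\log n)$ rounds. We show that $t=\poly n$ instances, on arbitrary and unrelated $n$-vertex graphs, can be solved with high probability in $O(t/n^{0.09}+\log\log\Delta)$ rounds. The amortized complexity of MIS is thus polynomially smaller than one round.

The main tool is a deterministic algorithm that multiplies an $n\times n$ matrix by a vector, provided that each entry is known to both the machine of its row and the machine of its column. Every machine sends and receives only $O(n^{0.907})$ words, with no preprocessing of the matrix. As a result, $t$ jobs in which nodes use only weighted sums of their neighbors' values can be scheduled in $O(\lceil t/n^{0.09}\rceil\cdot\dilation)$ rounds, even when their \GC is $\Theta(t\cdot\dilation)$.

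The same tool gives randomized algorithms for all graphs in two other models. In the synchronous \KT \CONGEST model, we compute an MIS and a maximal matching with $O(n^{1.91})$ messages, and a BFS tree with $O(n^{1.96})$ messages, in polynomially many rounds. In the node-capacitated clique, we compute an MIS and a maximal matching in $O(n^{0.91})$ rounds. For sufficiently dense graphs, this answers the open questions of whether MIS and BFS can be solved with $o(m)$ messages, and refutes the conjecture that MIS needs a bit of communication per edge.
\end{abstract}

\section{Introduction}

A parallel system that serves a queue of graph computations is judged by how many of them it finishes per unit of time. When communication is the bottleneck, this depends on how well the jobs can share the network.

The classical answer is given in terms of congestion and dilation. Leighton, Maggs and Rao~\cite{LMR} showed that packets with fixed paths can be delivered in $O(\congestion+\dilation)$ steps. Ghaffari~\cite{Gha15} extended this, up to polylogarithmic factors, to general protocols in the \CONGEST model.

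Censor-Hillel, Maus and Polosukhin~\cite{CMP} studied the question in the \CC model, where every pair of the $n$ machines can exchange $O(\log n)$ bits per round. There, \dilation is the running time of the longest job, and \GC is the total number of messages divided by $n^2$. They scheduled $t$ jobs with $O(n\log n)$ bits of input and output per node in $O(t+\GC+\dilation\cdot\log n)$ rounds. From this they derived that MIS has an amortized complexity of $O(1)$ rounds, and they suggested looking for amortized complexities below a constant.

For MIS, one round per instance looks like a natural limit. A round carries about $n^2$ words, so a polynomial improvement leaves far less than one bit for each edge of a dense graph. Yet the standard protocols have every node find out whether one of its neighbors has joined the set. Augustine et al.~\cite{AGG} conjectured for this reason that MIS needs at least one bit of communication about every edge. Pai, Pandurangan, Pemmaraju and Robinson~\cite{PPPR} asked whether symmetry can be broken with $o(m)$ messages in an $m$-edge network whose nodes know the identifiers of their neighbors. They achieved this for coloring, but not for MIS. The same question is open for BFS~\cite{DMP}.

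In this paper we show that all nodes can learn a sum over their neighbors, exactly and simultaneously, with polynomially less than $n^2$ communication in total. We use this to schedule jobs below their \GC, and to answer the above questions for dense graphs.

\subsection{Our Contributions}

\GC is a lower bound for any scheduler that delivers the messages of the jobs. Our scheduler does not deliver them, and only computes their effect on the receivers. It relies on the fact that every edge of a distributed input graph is known to both of its endpoints. Our main theorem is the following.

\begin{restatable}[Matrix-vector product]{theorem}{thmMatvec}\label{thm:matvec}
Let $q>n$ be a prime with $q=\poly n$. Suppose that each machine $u\in[n]$ holds a value $x_u\in\F_q$, and that each weight $a(u,v)\in\F_q$ is known to both machines $u$ and $v$. There is a deterministic algorithm after which each machine $v$ knows
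\[ y_v=\sum_{u\in[n]}a(u,v)\,x_u . \]
It has five communication steps, its communication pattern depends only on $n$, and every machine sends and receives $O(n^{0.907})$ field elements.
\end{restatable}

A toy example shows where the saving comes from. Fix a sender $u$ and a large group of receivers, and let $a_v=a(u,v)$. Suppose that $x_u$ is a sum of \emph{pieces}, each of which is already known to all members of the group except one. Let $u$ send the single checksum $\sigma=\sum_v a_v$ to two members. If member $j$ misses the piece $g$, then
\[ a_j\,g=\sigma g-\sum_{v\ne j}a_v\,g , \]
and each term on the right can be computed by some member. So two words from $u$ give the group additive shares of all the products $a_jx_u$, however large the group is. A machine can add up its shares for $j$ over all senders before it transmits anything.

The difficulty is to find a small set of pieces for each receiver that serves \emph{all} senders at once. We take the pieces to be the values of a polynomial on a Boolean cube, and give each receiver one Hamming ball of values. Each $x_u$ is a signed sum over a subcube. A ball can be much smaller than $n$ and still contain almost all of each such subcube through its center.

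\paragraph{Deterministic scheduling.}
In an \emph{aggregation job}, each node uses the messages of a round only through their weighted sum, and each weight is known to both sender and receiver (Definition~\ref{def:job}). Examples are beeping protocols, the MIS protocol of~\cite{Gha16}, and power iteration at fixed precision.

\begin{restatable}[Scheduling]{theorem}{thmSchedule}\label{thm:schedule}
There is a deterministic \CC algorithm that schedules any $t$ aggregation jobs in $O(\lceil t/n^{0.09}\rceil\cdot\dilation)$ rounds.
\end{restatable}

The jobs may run on unrelated graphs, and their inputs, outputs and memory may have any size. On dense graphs they can have $\GC=\Theta(t\cdot\dilation)$. The theorem is aimed at short jobs: with polylogarithmic \dilation and $t\ge n^{0.09}$, the cost is $\tO(n^{-0.09})$ rounds per job.

\paragraph{Applications.}
In Section~\ref{sec:apps} we improve both terms of the $O(t+\log\log\Delta\log n)$ bound of~\cite{CMP}. Here $\Delta$ is the largest degree in any of the instances.

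\begin{restatable}[Multiple instances]{theorem}{thmMIS}\label{thm:mis}
For $t=\poly n$, there are randomized \CC algorithms that solve $t$ instances of MIS in $O(t/n^{0.09}+\log\log\Delta)$ rounds, and $t$ instances of maximal matching in $O(t/n^{0.09}+\log n)$ rounds, w.h.p.
\end{restatable}

Theorem~\ref{thm:matvec} saves communication even for a single instance. In Section~\ref{sec:other} we apply it in the node-capacitated clique (\NCC) and in the \KT \CONGEST model, where messages may travel only along edges of the input graph.

\begin{restatable}[Node-capacitated clique]{theorem}{thmNCC}\label{thm:ncc}
In the \NCC model, an MIS and a maximal matching of any $n$-vertex graph can be computed in $O(n^{0.91})$ rounds, w.h.p.
\end{restatable}

\begin{restatable}[Message complexity]{theorem}{thmKT}\label{thm:kt}
In the synchronous \KT \CONGEST model, on any connected $n$-node network with $n$ known, the following can be computed w.h.p.: an MIS and a maximal matching with $O(n^{1.91})$ messages in $\tO(n)$ rounds, and a BFS tree from a given source with $O(n^{1.96})$ messages in $\tO(n^2)$ rounds.
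\end{restatable}

To the best of our knowledge, these are the first bounds of the form $n^{1-\Omega(1)}$ rounds, and $n^{2-\Omega(1)}$ messages in polynomial time, for these problems on general graphs. They improve on earlier bounds only for dense graphs.

\subsection{Related Work}

\paragraph{Earlier bounds.}
In \KT \CONGEST, King, Kutten and Thorup~\cite{KKT} construct a minimum spanning tree with $\tO(n)$ messages. With exponentially many rounds, any graph problem can then be solved with $\tO(n)$ messages by encoding information in time, so the questions above concern polynomial time. Pai et al.~\cite{PPPR} show that comparison-based MIS algorithms need $\Omega(n^2)$ messages, and that $\tO(n^{1.5})$ messages suffice if nodes initially know their \emph{two}-hop neighborhoods. For \KT, their upper bound is the classical $\tO(m)$. Our algorithms are not comparison-based. Dufoulon, Magniez and Pandurangan~\cite{DMP} give a message-efficient quantum BFS algorithm, and list a classical $o(m)$ bound as open.

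In the \NCC model, MIS and maximal matching take $O((\alpha+\log n)\log n)$ rounds on graphs of arboricity $\alpha$~\cite{AGG}, and $\alpha$ can be $\Theta(n)$. Latypov, Lenzen and Uitto~\cite{LLU} recently went below one bit per edge for maximal matching in \emph{nearly regular} graphs. They use $\tO(\sqrt\Delta)$ rounds when all degrees lie in $[\Delta-\sqrt\Delta,\Delta]$, which is better than our bound on that class. In the \CC model, Le Gall~\cite{LG} computes several matrix products faster than one after another, though not in less than one round per product.

\paragraph{Sources of the techniques.}
Graph sketches~\cite{AGM,KKT} also exploit that both endpoints know an edge, in order to cancel the edges inside a vertex set. Coded MapReduce~\cite{LMYA} uses replicated inputs to reduce traffic, but relies on multicast.

Storing data in the top coefficients of a multilinear polynomial, and decoding it from local information at a few points, is an idea from simultaneous-message protocols and private information retrieval~\cite{BGKL,BIK,WY}. Henzinger and Ragavan~\cite{HR} use evaluations on Hamming balls for this purpose. Polynomial savings from the concentration of Hamming weight appear in the non-rigidity results of Alman and Williams~\cite{AW}. Our checksums are Reed--Solomon syndromes. What is new here is the combination of these tools in Lemma~\ref{lem:decomp}, and its consequences.

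The applications use standard ingredients: degree reduction by greedy MIS on a sample~\cite{ACG,GGKMR}, pairwise independent symmetry breaking~\cite{Luby}, and clustering of high-degree nodes into stars~\cite{GK,GP}.

\section{Preliminaries}

\paragraph{The \CC Model.}
There are $n$ machines, which we identify with $[n]=\{0,\dots,n-1\}$. A \emph{word} has $O(\log n)$ bits. In a synchronous round, each machine may send one word to each other machine. Local computation and memory are unrestricted, here and in the models of Section~\ref{sec:other}. In a graph problem, machine $v$ is given the edges incident to vertex $v$.

\paragraph{Routing in the \CC Model.}
A \emph{step} is a collection of words, each with a sender and a receiver, such that all senders know their words when the step begins. The \emph{load} of a machine is the number of words that it sends or receives in the step.

\begin{claim}[Lenzen~\cite{Len}]\label{clm:lenzen}
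A step in which every machine has load $O(n)$ can be executed deterministically in $O(1)$ rounds.
\end{claim}

\paragraph{The Scheduling Problem.}
We follow the terminology of~\cite{CMP}. A \emph{job} is an $n$-node protocol together with an input. Machine $v$ starts with the input of node $v$ of each of the $t$ jobs. It must end with the outputs of these nodes, and each job must have the same output distribution as when it runs alone.

\paragraph{Notations.}
Logarithms are base $2$, $\tO$ hides factors of $\polylog n$, and $\log\log\Delta$ is read as at least $1$. \emph{With high probability} (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$. We write $\delta_{vj}$ for the indicator of $v=j$, and use $0^0=1$. We assume that $n$ exceeds a sufficiently large constant.

\paragraph{Entropy bounds.}
Let $\mathsf H$ be the binary entropy function. For $0<\gamma\le1/2$ and an integer $\gamma k$,
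\begin{equation}\label{eq:entropy}
\frac{2^{k\mathsf H(\gamma)}}{k+1}\le\binom{k}{\gamma k}\le\sum_{i\le\gamma k}\binom ki\le2^{k\mathsf H(\gamma)} .
\end{equation}
We use the values $50\,\mathsf H(0.3)>44.06$, $50\,\mathsf H(0.24)<39.76$ and $15\,\mathsf H(0.2)<10.83$.

\section{Deterministic Scheduling}\label{sec:det}

In this section we prove the main theorem, and then derive the scheduling algorithm from it.

\thmMatvec*

We first encode the vector $x$ and fix which part of the encoding each machine receives (Claims~\ref{clm:decode} and~\ref{clm:design}). We then split each $y_j$ into terms that single machines can compute (Lemma~\ref{lem:decomp}). Finally, we balance the communication.

\paragraph{The encoding.}
Let $s=\lceil(\log n)/44\rceil$ and $U=[50s]$. Then $n\le2^{44s}=O(n)$. Since $39.9/44<0.907$,
\begin{equation}\label{eq:budget}
s^2\cdot2^{39.9s}=O(n^{0.907}).
\end{equation}
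By~\eqref{eq:entropy}, $\binom{50s}{15s}\ge2^{44s}\ge n$. We can therefore fix distinct sets $S_u\subseteq U$ of size $15s$, one for each $u\in[n]$. For $W\subseteq U$ define
\[ X(W)=\sum_{u\,:\,S_u\subseteq W}x_u . \]

\begin{claim}[Decoding from a subcube]\label{clm:decode}
For every $u\in[n]$ and every $B\subseteq U\setminus S_u$,
\[ x_u=\sum_{W\,:\,W\setminus S_u=B}(-1)^{|S_u\setminus W|}\,X(W). \]
\end{claim}
\begin{proof}
We compute the coefficient of each $x_{u'}$ on the right. For $u'=u$, only $W=B\cup S_u$ contributes, with sign $+1$. For $u'\neq u$, the sets $S_u$ and $S_{u'}$ are distinct and of equal size, so there is an element $e\in S_u\setminus S_{u'}$. Adding $e$ to $W$ or removing it preserves both $W\setminus S_u$ and the condition $S_{u'}\subseteq W$, and flips the sign. The contributions thus cancel in pairs.
\end{proof}

\paragraph{Blocks and labels.}
Let $D=2^{39.1s}$ and $h=150s$. Partition the machines into \emph{blocks} of sizes between $D/2$ and $D$. Each machine $v$ gets a \emph{label} $W_v\subseteq U$. We say that $v$ is \emph{near} a set $W$ if $|W_v\triangle W|\le12s$, and \emph{far} from $W$ otherwise. Machine $v$ will learn $X(W)$ for all sets $W$ that it is near. By~\eqref{eq:entropy}, there are at most $2^{39.76s}$ of them.

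The next claim chooses the labels, together with the pairs $\Pi$ along which checksums are sent.

\begin{claim}[Choosing the labels]\label{clm:design}
There are labels $(W_v)_{v\in[n]}$ and a set $\Pi\subseteq[n]\times[n]$ such that every machine occurs in $O(s\cdot2^{39.9s})$ pairs of $\Pi$, and the following holds. For every $u\in[n]$, every block $\beta$ and every $W\subseteq U$, the set $\Gamma=\{v\in\beta: W_v\setminus S_u=W\setminus S_u\}$ contains
\begin{enumerate}
\item[(a)] at most $h$ machines that are far from $W$, and
\item[(b)] a machine $v$ that is near $W$ and has $(u,v)\in\Pi$.
\end{enumerate}
\end{claim}
\begin{proof}
Choose the labels uniformly, and put each pair in $\Pi$ with probability $\pi=600s\cdot2^{-4.1s}$, all independently. Fix $u$, $\beta$ and $W$. Exactly $2^{15s}$ labels agree with $W$ outside $S_u$. The number of these at distance more than $12s$ from $W$ is
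\[ \sum_{i>12s}\binom{15s}{i}=\sum_{i<3s}\binom{15s}{i}\le2^{10.83s}. \]

For (a), a machine of $\beta$ lies in $\Gamma$ and is far from $W$ with probability at most $2^{10.83s-50s}\le1/D$. The probability that $h$ machines do so is at most $\binom{|\beta|}{h}D^{-h}\le1/h!\le2^{-150s}$.

For (b), at least half of the $2^{15s}$ labels are within distance $12s$ of $W$. So each machine of $\beta$ satisfies (b) independently with probability at least $\frac12\cdot2^{-35s}\pi=300s/D$. Since $|\beta|\ge D/2$, none does with probability at most $e^{-150s}$.

There are at most $n^2\cdot2^{50s}\le2^{138s}$ triples $(u,\beta,W)$, so (a) and (b) hold for all of them with probability $1-o(1)$. By a Chernoff bound, with probability $1-o(1)$ every machine occurs in at most $4\pi n=O(s\cdot2^{39.9s})$ pairs. Hence a valid choice exists.
\end{proof}

These objects depend only on $n$. All machines use the lexicographically first valid choice, which needs no communication.

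\paragraph{Groups and checksums.}
For $u,j\in[n]$ let
\[ Q(u,j)=\{W\subseteq U: W\setminus S_u=W_j\setminus S_u\},\qquad
\Gamma(u,j)=\{v\text{ in the block of }j: W_v\in Q(u,j)\}. \]
For a fixed $u$, the sets $\Gamma(u,j)$ partition $[n]$, and we call them the \emph{$u$-groups}. Their number is at most $(2n/D)\cdot2^{35s}\le2\cdot2^{39.9s}$. We view the machines as distinct elements of $\F_q$. The \emph{checksums} of a $u$-group $\Gamma$ are
\[ \sigma_{u,\Gamma,i}=\sum_{v\in\Gamma}a(u,v)\,v^i,\qquad 0\le i<h . \]
They are linear functions of the row $a(u,\cdot)$, so machine $u$ can compute them. By~\eqref{eq:budget}, a row has $O(n^{0.907})$ checksums in total.

For $W\in Q(u,j)$, fix a polynomial $P_{u,j,W}$ over $\F_q$ of degree less than $h$ such that
\begin{equation}\label{eq:interp}
P_{u,j,W}(v)=\delta_{vj}\quad\text{for every $v\in\Gamma(u,j)$ that is far from $W$.}
\end{equation}
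It exists because Claim~\ref{clm:design}(a) leaves at most $h$ constraints. It does not depend on $a$ or $x$. Define
\begin{align}
z_{v,j}&=\sum_{u\,:\,v\in\Gamma(u,j)}\ \sum_{\substack{W\in Q(u,j)\\ v\text{ near }W}}(-1)^{|S_u\setminus W|}\,X(W)\,a(u,v)\,\bigl(\delta_{vj}-P_{u,j,W}(v)\bigr),\label{eq:z}\\
r_{u,j}&=\sum_{W\in Q(u,j)}(-1)^{|S_u\setminus W|}\,X(W)\sum_{v\in\Gamma(u,j)}a(u,v)\,P_{u,j,W}(v).\label{eq:r}
\end{align}

\begin{lemma}[Decomposition]\label{lem:decomp}
For every $j\in[n]$, we have $y_j=\sum_v z_{v,j}+\sum_u r_{u,j}$. Moreover:
\begin{enumerate}
\item[(i)] The vector $(z_{v,j})_j$ vanishes outside the block of $v$. It is a linear function of the column $a(\cdot,v)$, whose coefficients depend on $x$ only through the values $X(W)$ with $v$ near $W$.
\item[(ii)] The term of $W$ in $r_{u,j}$ is $X(W)$ times a fixed linear combination of the $h$ checksums of the $u$-group $\Gamma(u,j)$.
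\end{enumerate}
\end{lemma}
\begin{proof}
Fix $u$, $j$ and $W\in Q(u,j)$, and write $\Gamma=\Gamma(u,j)$ and $P=P_{u,j,W}$. Since $j\in\Gamma$,
\[ a(u,j)=\sum_{v\in\Gamma}a(u,v)\bigl(\delta_{vj}-P(v)\bigr)+\sum_{v\in\Gamma}a(u,v)P(v). \]
By~\eqref{eq:interp}, only machines near $W$ contribute to the first sum. Multiply both sides by $(-1)^{|S_u\setminus W|}X(W)$ and sum over $W\in Q(u,j)$. By Claim~\ref{clm:decode} with $B=W_j\setminus S_u$, the left side becomes $a(u,j)x_u$. Summing over $u$ gives the identity.

Item (i) can be read off~\eqref{eq:z}. For item (ii), if $P(v)=\sum_{i<h}c_iv^i$, then the inner sum in~\eqref{eq:r} equals $\sum_{i<h}c_i\,\sigma_{u,\Gamma,i}$.
\end{proof}

We can now give the algorithm.

\begin{algorithm}[ht]
\caption{Matrix-vector product.}\label{alg:matvec}
\begin{algorithmic}[1]
\State Compute all values $X(W)$. \Comment{steps 1 and 2}
\State Deliver each $X(W)$ to the machines near $W$. \Comment{steps 3 and 4}
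\State For $(u,v)\in\Pi$, machine $u$ sends $v$ the checksums of $\Gamma(u,v)$. \Comment{step 4}
\State Each machine sends its share of $y_j$ to each $j$ in its block. \Comment{step 5}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:matvec}]
\textbf{The Algorithm.} An outline is given in Algorithm~\ref{alg:matvec}.

\emph{Encoding:} Split $U$ into two halves, and write $W'$ and $W''$ for the parts of a set $W$ in them. Assign the $2^{25s}\le n$ subsets of the first half to distinct machines, and likewise for the second half. In step 1, machine $u$ sends $x_u$ to the machine of $S_u'$. In step 2, the machine of each subset $A$ of the first half sends
\[ Y(A,W'')=\sum_{u\,:\,S_u'=A,\ S_u''\subseteq W''}x_u \]
to the machine of $W''$, for every $W''$. That machine computes $X(W'\cup W'')=\sum_{A\subseteq W'}Y(A,W'')$ for every $W'$.

\emph{Delivering the encoding:} A \emph{request} is a pair $(W,v)$ with $v$ near $W$. Let $\Lambda=\lceil2^{39.76s}\rceil$. There are at most $n\Lambda$ requests, and their list is globally known. Sort the list by $W$, cut it into at most $n$ segments of length $\Lambda$ (the last may be shorter), and give each segment its own relay machine. In step 3, the holder of $X(W)$ sends it to every relay whose segment contains a request for $W$. In step 4, the relays answer their requests.

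\emph{Checksums:} Also in step 4, for each $(u,v)\in\Pi$, machine $u$ sends $v$ the $h$ checksums of $\Gamma(u,v)$.

\emph{Shares:} Assign the term of $W$ in $r_{u,j}$ to the smallest $v\in\Gamma(u,j)$ that is near $W$ and has $(u,v)\in\Pi$. It exists by Claim~\ref{clm:design}(b). In step 5, each machine $v$ sends one field element to each $j$ in its block. This element is $z_{v,j}$ plus all terms of $\sum_u r_{u,j}$ that are assigned to $v$. Machine $j$ outputs the sum of the elements it receives, including its own.

\textbf{Correctness.} Machine $v$ knows its column, and it knows $X(W)$ whenever it is near $W$. So it can compute $z_{v,j}$ by Lemma~\ref{lem:decomp}(i). If a term of $r_{u,j}$ is assigned to $v$, then $\Gamma(u,v)=\Gamma(u,j)$, and $v$ holds both $X(W)$ and the checksums of this group. So it can compute the term by Lemma~\ref{lem:decomp}(ii). Every term in the decomposition of $y_j$ is thus sent to $j$ exactly once, by a machine in the block of $j$.

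\textbf{Load.} Steps 1 and 2 have load $O(2^{25s})$. Each set $W$ has at most $n$ requests, which meet at most $n/\Lambda+2$ segments. So in step 3 a holder sends at most $2^{25s}(n/\Lambda+2)=O(2^{30s})$ words, and a relay receives at most $\Lambda$ words. In step 4, the requests contribute a load of $O(\Lambda)$ and the checksums a load of $O(hs\cdot2^{39.9s})$. Step 5 has load $O(D)$. By~\eqref{eq:budget}, all of these are $O(n^{0.907})$. The senders and receivers do not depend on $a$ or $x$.
\end{proof}

We turn to scheduling, and first define the class of jobs.

\begin{definition}[Aggregation job]\label{def:job}
In an \emph{aggregation}, each node $u$ holds an integer $x_u$, and each ordered pair $(u,v)$ has an integer weight $a(u,v)$ known to both $u$ and $v$. These integers have absolute value at most $n^c$, for a known constant $c$. The result at node $v$ is $y_v=\sum_u a(u,v)x_u$.

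An \emph{aggregation job} is a job in which every round is an aggregation: node $u$ sends $x_u$ to each $v$ with $a(u,v)\neq0$, and $v$ uses these messages only through $y_v$. Values and weights may change between rounds. Local computation is arbitrary and may be randomized. A node that finishes early takes part with the value $0$.
\end{definition}

Theorem~\ref{thm:matvec} performs an aggregation exactly if we take a prime $q>2n^{2c+1}$, since the integer $y_v$ is then determined by its residue.

\thmSchedule*
\begin{proof}
Split the jobs into batches of at most $\lceil n^{0.09}\rceil$ jobs, and run the batches one after another. Each machine performs the local computation of its own nodes. To advance a batch by one round, run Algorithm~\ref{alg:matvec} for all of its jobs in parallel. Each step has load $O(n^{0.09}\cdot n^{0.907})=O(n)$, and takes $O(1)$ rounds by Claim~\ref{clm:lenzen}. Every node gets the same sums as in a standalone execution, so the outputs have the same distribution. In one more round, the machines tell each other whether any of their nodes is still running. Hence a batch takes $O(\dilation)$ rounds, without prior knowledge of \dilation.
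\end{proof}

\section{Applications: MIS \& Maximal Matching}\label{sec:apps}

In this section we prove the two parts of the following theorem.

\thmMIS*

For both parts we split the instances into batches of at most $t_0=\lceil n^{0.091}\rceil$. If a batch takes $T\le\polylog n$ rounds, then all instances together take $O(\lceil t/t_0\rceil\cdot T)=O(t/n^{0.09}+T)$ rounds. Since $t=\poly n$, a union bound covers all instances.

\subsection{Maximal Independent Set}

We reduce the degree to $\tO(n^{0.001})$ in a constant number of steps, and then run a known protocol on the sparse graph that remains. During the reduction, nodes do not keep track of which neighbors are still active. They use the following standard form of sparse recovery instead.

\begin{claim}[Listing neighbors]\label{clm:list}
Let $K<n$, and let $A$ be a vertex set such that each node knows whether it belongs to $A$. With $K+1$ parallel matrix-vector products, every node $v$ with $|N(v)\cap A|\le K$ learns $N(v)\cap A$.
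\end{claim}
\begin{proof}
Use the adjacency matrix as weights. In product $i\in\{0,\dots,K\}$, let $x_u=u^i$ for $u\in A$, and $x_u=0$ otherwise. Node $v$ learns $|N(v)\cap A|$ and the first $K$ power sums of $N(v)\cap A$ in $\F_q$. Since $q>n$, Newton's identities give the polynomial whose roots are the elements of this set.
\end{proof}

The next claim is well known~\cite{ACG,GGKMR}. We include its short proof.

\begin{claim}[Degree reduction]\label{clm:greedy}
In a graph with at most $n$ vertices, sample each vertex independently with probability $\theta$. Let $I$ be the greedy MIS of the sample, in order of identifiers. After $I$ and its neighbors are deleted, the maximum degree is $O(\log n/\theta)$, w.h.p.
\end{claim}
\begin{proof}
Fix $v$, and reveal the sample in order of identifiers. Call a neighbor of $v$ a \emph{trial} if it has no neighbor in $I$ when its turn comes. A trial that is sampled joins $I$, and then $v$ is deleted. Every surviving neighbor of $v$ was a trial. So $v$ survives with at least $d$ neighbors only if its first $d$ trials are all unsampled, which has probability at most $(1-\theta)^d$. A union bound over $v$ finishes the proof.
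\end{proof}

For the sparse graph we use the protocol of Ghaffari, Gouleakis, Konrad, Mitrovi\'c and Rubinfeld, whose last part is from~\cite{Gha17}. Its steps are spelled out in~\cite[Section 5.1]{CMP}.

\begin{claim}[{\cite[Theorem 1.1 and its proof]{GGKMR}}]\label{clm:sparse}
In a graph with at most $n$ vertices and maximum degree $d$, an MIS can be computed w.h.p.\ in $O(\log\log d)$ steps, each of one of the following types.
\begin{enumerate}
\item A leader exchanges $O(1)$ words with each node, or collects $O(n)$ edges, each from one of its endpoints.
\item Each node sends $O(1)$ words to each neighbor.
\item In a subgraph of degree $d'\le\polylog n$, the nodes perform one doubling step towards learning their $O(\log d')$-hop neighborhoods. This has load $2^{\poly(\log\log n)}$.
\end{enumerate}
\end{claim}

In the cited descriptions, the random ranks of the nodes are broadcast to everyone. A node other than the leader uses only its own rank and those of its neighbors, so we count this broadcast as a step of type 2. Thus the leader has load $O(n)$, and every other node has load $O(d)+n^{o(1)}$.

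\begin{proof}[Proof of Theorem~\ref{thm:mis} for MIS]
\textbf{The Algorithm.} Give each instance in the batch a different machine as its leader. Let $K=\lceil n^{0.001}\log^2n\rceil$ and $\theta_i=n^{i/2000-1}$. Initially all nodes are active. For $i=1,\dots,1998$, each instance does the following.
\begin{enumerate}
\item Each active node joins a sample $A_i$ independently with probability $\theta_i$.
\item The sampled nodes learn their sampled neighbors by Claim~\ref{clm:list}. They report themselves and these neighbors to the leader.
\item The leader computes the greedy MIS of $A_i$ and informs its members, which join the output.
\item With one aggregation, each node counts its neighbors in the output. The nodes in the output and their neighbors become inactive.
\end{enumerate}
Afterwards, the active nodes learn their active neighbors by Claim~\ref{clm:list}. They add an MIS of the active graph to the output, using Claim~\ref{clm:sparse}.

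\textbf{Correctness.} All of the following bounds hold w.h.p. By Claim~\ref{clm:greedy}, the active graph has degree $O(\log n/\theta_i)$ after iteration $i$. This is also true for $i=0$, as $\theta_0=1/n$. By a Chernoff bound, each active node therefore has
\[ O(\log n\cdot\theta_i/\theta_{i-1})=O(n^{0.0005}\log n)\le K \]
neighbors in $A_i$. Since $\theta_{1998}=n^{-0.001}$, the final active graph also has degree at most $K$. So all applications of Claim~\ref{clm:list} succeed. Throughout, the output is independent, and the inactive nodes are exactly the output nodes and their neighbors. Adding an MIS of the active graph thus gives an MIS of the input.

\textbf{Round Complexity.} By a Chernoff bound, $|A_i|=O(n^{0.999})$. So a leader receives $O(n^{0.9995}\log n)=O(n)$ words per iteration. Apart from the work of its leader, an instance puts a load of $O(K\cdot n^{0.907})=\tO(n^{0.908})$ on each machine in each step. The total load of a machine is $O(n)+t_0\cdot\tO(n^{0.908})=O(n)$, so each step takes $O(1)$ rounds. There are $O(1)$ steps before Claim~\ref{clm:sparse} is invoked, and $O(\log\log\Delta)$ steps within it.
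\end{proof}

\subsection{Maximal Matching}

We write a variant of Luby's algorithm~\cite{Luby} in terms of aggregations. We take the identifiers to be positive integers of size $\poly n$.

\begin{lemma}\label{lem:mm}
Given $O(\log^2n)$ shared random bits, a maximal matching can be computed w.h.p.\ in $O(\log n)$ iterations. Each consists of two sets of $O(\log n)$ parallel aggregations, whose weights vanish outside the edges of the graph.
\end{lemma}
\begin{proof}
\textbf{The Algorithm.} A node is \emph{active} while it is unmatched, and an edge is active if both its endpoints are. Let $b=\lceil\log(8n)\rceil$. Each iteration uses a fresh pairwise independent hash function $f$ from unordered pairs of identifiers to $[2^b]$. For $0\le i\le b$, let $E_i$ be the set of edges $e$ with $f(e)<2^{b-i}$. Both endpoints know whether an edge lies in $E_i$, so the indicator of $E_i$ is a valid weight function.

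For each $i$, every active node learns the number of its active $E_i$-neighbors and the sum of their identifiers. If the number is $1$ for some $i$, the node \emph{chooses} that neighbor. The choice does not depend on $i$, because the sets $E_i$ are nested. Next, each active node takes the identifier of its choice as its value, or $0$ if it has none. Inactive nodes take the value $0$. After aggregating over each $E_i$ again, a node that chose $u$ knows the choice of $u$. Nodes that chose each other are matched.

\textbf{Correctness.} Let $d(\cdot)$ denote degrees in the active graph, and for an active edge $e=\{u,v\}$ let $d(e)=d(u)+d(v)$. Pick $i$ with $\frac1{4d(e)}<2^{-i}\le\frac1{2d(e)}$. The edge $e$ is matched if it lies in $E_i$ and no other active edge touching it does. By pairwise independence, this has probability at least
\[ 2^{-i}-d(e)\,2^{-2i}\ge\frac1{8d(e)} . \]
The number of edges that become inactive is at least half the sum of $d(e)$ over the newly matched edges. In expectation this is at least $1/16$ of the active edges. By Markov's inequality, no active edge remains after $O(\log n)$ iterations, w.h.p.
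\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mis} for maximal matching]
One machine broadcasts the random bits in $O(\log n)$ rounds. We run Lemma~\ref{lem:mm} for the whole batch, with Algorithm~\ref{alg:matvec} for the aggregations. Each step has load $t_0\cdot\tO(n^{0.907})=O(n)$, so the batch takes $O(\log n)$ rounds.
\end{proof}

\section{Applications in Other Models}\label{sec:other}

For MIS we now use Ghaffari's protocol, which needs no leader.

\begin{claim}[{\cite[Theorem 1.1]{Gha16}}]\label{clm:gha}
The following protocol computes an MIS in $O(\log n)$ iterations, w.h.p. Each active node $v$ has a probability $p_v$, initially $1/2$. In an iteration, $v$ marks itself with probability $p_v$. A marked node with no marked neighbor joins the MIS, and it and its neighbors become inactive. The value $p_v$ is halved if the probabilities of the active neighbors of $v$ summed to at least $2$, and is otherwise replaced by $\min\{2p_v,1/2\}$.
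\end{claim}

An iteration consists of three aggregations with the adjacency matrix as weights: one for the probabilities, one for the marks, and one for the new MIS nodes. Over $O(\log n)$ iterations, the probabilities can be scaled to integers of size $\poly n$.

\subsection{The Node-Capacitated Clique}

In the \NCC model~\cite{AGG}, the $n$ nodes know all identifiers and their own incident edges. Any two nodes may communicate, but a node sends and receives only $O(\log n)$ words per round.

\thmNCC*
\begin{proof}
Each step of Algorithm~\ref{alg:matvec} is a globally known bipartite multigraph between senders and receivers, of maximum degree $O(n^{0.907})$. By K\H{o}nig's edge-coloring theorem it splits into $O(n^{0.907})$ matchings, and we execute one matching per round. Claim~\ref{clm:gha} and Lemma~\ref{lem:mm} use $O(\log^2n)$ aggregations. The shared random bits are sent down a binary tree in $\polylog n$ rounds. The total is $\tO(n^{0.907})=O(n^{0.91})$ rounds.
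\end{proof}

\subsection{The \texorpdfstring{\KT \CONGEST}{KT1 CONGEST} Model}

Here the connected input graph $G$ is also the network, and each edge carries one word per round in each direction. Nodes have distinct $O(\log n)$-bit identifiers, know $n$ and the identifiers of their neighbors, and start simultaneously. They have only private randomness.

\begin{claim}[King, Kutten and Thorup~\cite{KKT}]\label{clm:kkt}
For edge weights of size $\poly n$ that are known to both endpoints, a minimum spanning tree can be constructed in this model with $\tO(n)$ messages and $\tO(n)$ rounds, w.h.p.
\end{claim}

There are two new obstacles. Messages between distant nodes are expensive, and a node does not know the positions of its neighbors in a common numbering by $[n]$. We handle the first by letting a few centers learn the whole vector $x$. We handle the second by hashing, using the linearity in Lemma~\ref{lem:decomp}.

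\begin{lemma}[Aggregation in a network]\label{lem:network}
Let $\sqrt n\le d\le n^{0.99}$. A setup with $\tO(nd)$ messages and $\tO(n)$ rounds achieves the following, w.h.p.
\begin{enumerate}
\item[(i)] All nodes share $\polylog n$ random bits.
\item[(ii)] There is an induced subgraph $H$ whose vertices are partitioned into $\tO(n/d)$ stars. At most $nd$ edges lie outside $H$. Each node knows which of its edges lie in $H$, and which lie in a fixed spanning forest of $H$.
\item[(iii)] Any set of components of $H$ can each perform an aggregation whose weights vanish outside the edges of the component, using $\tO(n)$ rounds and $\tO(n^{1.907})$ messages in total.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{The Setup.} Each node becomes a \emph{center} with probability $\Theta(\log n/d)$, and each center notifies its neighbors. Every other node that has an adjacent center attaches to one of them. This forms disjoint stars, and $H$ is the graph induced by their nodes. W.h.p.\ there are $\tO(n/d)$ centers, and all nodes outside $H$ have degree less than $d$. The nodes outside $H$ notify all their neighbors, after which every node knows its edges in $H$. So far we used $\tO(n^2/d+nd)=\tO(nd)$ messages.

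Apply Claim~\ref{clm:kkt} with weight $1$ on star edges, weight $2$ on the other edges of $H$, and weight $3$ elsewhere. Root the resulting tree, and broadcast the random bits along it. The tree contains all star edges, and its edges of weight at most $2$ form a spanning forest of $H$. This gives (i) and (ii).

Consider a component $C$ of $H$ with $\kappa$ centers. Its tree has exactly $\kappa-1$ edges of weight $2$. The centers and the endpoints of these edges form a subtree with at most $3\kappa$ nodes, which we call the \emph{backbone} of $C$, and which we root. By pipelining, $O(n)$ words can be spread over the backbone in $O(n)$ rounds with $O(\kappa n)$ messages. The same holds for summing vectors of length $O(n)$ held by the centers.

Finally, fix $R=\Theta(\log n)$ shared functions $g_1,\dots,g_R$ from identifiers to $[2n]$, drawn independently from a pairwise independent family. A node is \emph{alone} under $g_k$ if no other node of its component has the same image. This has probability at least $1/2$, so w.h.p.\ every node $u$ of $H$ is alone under some $g_k$. Let $k(u)$ be the first such index.

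\textbf{The Algorithm.} Consider an aggregation in a component $C$. Every node sends its identifier and value to its center, and the centers spread this list over the backbone. Each center can then compute all the indices $k(u)$. For each pair $k,l\in\{1,\dots,R\}$, define an instance of dimension $2n$ by
\[ \bar a(i,j)=\sum_{\substack{u,v\in C\\ g_k(u)=i,\ g_l(v)=j}}a(u,v),\qquad
\bar x_i=\begin{cases}x_u&\text{if some $u\in C$ has $g_k(u)=i$ and $k(u)=k$,}\\0&\text{otherwise.}\end{cases} \]
Every center knows $\bar x$. We compute the product $\bar y^{k,l}$ of this instance over a sufficiently large field, using Lemma~\ref{lem:decomp} with $2n$ in place of $n$.

\emph{Rows:} Node $u$ knows the identifiers of its neighbors, so it can form the vector $j\mapsto\sum_{v:\,g_l(v)=j}a(u,v)$. It treats this vector as row $g_k(u)$, and sends all its checksums to its center. From these and $\bar x$, the center computes the corresponding vector~\eqref{eq:r}.

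\emph{Columns:} The center of $v$ sends it the values $X(W)$ of the encoding of $\bar x$, for all sets $W$ that the index $g_l(v)$ is near. Node $v$ forms the vector $i\mapsto\sum_{u:\,g_k(u)=i}a(u,v)$ and treats it as column $g_l(v)$. It returns the entries of the corresponding vector~\eqref{eq:z} in the block of $g_l(v)$.

\emph{Output:} The centers sum all these vectors over the backbone and spread the result. After doing so for all $k$ and $l$, the center of $v$ sends it $\sum_k\bar y^{k,l}_{g_l(v)}$ for $l=k(v)$.

\textbf{Correctness.} Row $i$ of $\bar a$ is the sum of the vectors formed by the nodes $u$ with $g_k(u)=i$, and similarly for columns. For a fixed $\bar x$, the vectors~\eqref{eq:r} and~\eqref{eq:z} are linear in the row and in the column, respectively. So by Lemma~\ref{lem:decomp}, the sum computed by the centers is $\bar y^{k,l}$. For $l=k(v)$, node $v$ is alone under $g_l$, and every node that contributes to $\bar x$ is alone under $g_k$. Hence
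\[ \bar y^{k,l}_{g_l(v)}=\sum_{u\in C\,:\,k(u)=k}a(u,v)\,x_u , \]
and summing over $k$ gives $y_v$.

\textbf{Complexity.} For each of the $R^2$ pairs, a star edge carries $O(n^{0.907})$ words for the rows and columns, and a backbone edge carries $O(n)$ words. There are fewer than $n$ star edges, and $\tO(n/d)\le\tO(\sqrt n)$ backbone edges. This gives $\tO(n^{1.907})$ messages and $\tO(n)$ rounds.
\end{proof}

\thmKT*
\begin{proof}
\textbf{MIS and maximal matching.} Apply Lemma~\ref{lem:network} with $d=\sqrt n$. To perform an aggregation on $G$, send the values directly over the at most $n^{1.5}$ edges outside $H$, and use item (iii) for the edges of $H$. Claim~\ref{clm:gha} and Lemma~\ref{lem:mm} use $O(\log^2n)$ aggregations. The total is $\tO(n^{1.907})=O(n^{1.91})$ messages and $\tO(n)$ rounds.

\textbf{BFS.} Apply Lemma~\ref{lem:network} with $d=n^{0.954}$. We run $n$ phases, each of a fixed length $\tO(n)$. At the start of phase $i\ge0$, the nodes at distance at most $i$ from the source know their distances. Let $F$ be the set of nodes at distance exactly $i$.

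Each node of $F$ sends a message over each of its edges outside $H$. If it lies in $H$, it also wakes its component by flooding the spanning forest. The other components stay silent during the phase. An awake component performs $O(\log n)$ trials for each $0\le b\le\lceil\log n\rceil$. In a trial, each node of $F$ samples itself with probability $2^{-b}$. Two aggregations then tell every node the number of its sampled $H$-neighbors and the sum of their identifiers.

Suppose a node has $f\ge1$ neighbors in $F$ along edges of $H$. For $b=\lceil\log f\rceil$, exactly one of them is sampled with constant probability. So w.h.p.\ the node identifies one of them in some trial. Every unreached node that finds a neighbor in $F$, in this way or by a direct message, sets its distance to $i+1$ and notifies that neighbor as its parent.

Over all phases, the direct messages and notifications number $O(nd)$. A star meets at most three BFS layers, so components are woken in only $\tO(n/d)$ phases. Each of these costs $\tO(n^{1.907})$ messages. The total is $\tO(n^{1.954}+n^{0.046}\cdot n^{1.907})=O(n^{1.96})$ messages, in $\tO(n^2)$ rounds.
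\end{proof}

\section{Discussion}

Counting the messages of a protocol can overestimate its amortized cost by a polynomial factor. This already happens for a single round in which every node tells its neighbors one number and each node adds up what it hears. The saving requires no structure in the graph beyond the fact that each edge is given to both endpoints.

Our results have clear limits. Theorem~\ref{thm:schedule} covers aggregation jobs, and not jobs whose nodes inspect each message separately. The hidden constants are very large. We do not claim that the exponents are optimal, and the true amortized complexity of MIS remains open.

Our bounds also depend only on $n$. They give $o(m)$ messages for MIS and maximal matching when $m=\omega(n^{1.91})$, and for BFS when $m=\omega(n^{1.96})$. It would be interesting to determine the smallest density at which a polynomial saving over $m$ is possible for all graphs.

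\end{document}
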